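# Field-Independent Reliability Formulas for Relay Networks under Random Linear Network Coding: Always with Five Relays, Not Always with Seven

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsimbalo and Sandell bounded the decoding probability of a two-hop erasure network with recoding relays. Their bound is a single formula in the field size $q$, and it is exact for one relay. We ask how far such exactness can be extended. For at most five relays, and all code and channel parameters, we prove that the decoding probability is one polynomial in $1/q$, valid over every finite field. For seven or more relays this fails on every non-degenerate channel. When seven source packets are sent as seven coded packets, we compute the exact discrepancy between odd and even $q$ and show that every rational formula errs by $\Omega(q^{-5})$ for infinitely many $q$. Once the number of relays exceeds an absolute constant, the decoding probabilities of any non-degenerate channel determine, by linear combination, the number of solutions of every integer polynomial system in sufficiently large characteristic. The case of six relays is reduced to a counting problem and remains open in general.

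## I. Introduction

Relays improve the reliability of a lossy network by giving each packet several routes to the destination. Under *Random Linear Network Coding* (RLNC) [2], a relay exploits these routes without coordination, by forwarding random combinations of whatever it has received. The destination decodes when its matrix of coding coefficients has full rank. The probability of this event depends on the size $q$ of the coefficient field, so one would like a single exact formula covering all $q$.

Such formulas have been obtained for small networks. Single-relay networks were bounded in [3] and analysed exactly in [4]. The bounds of [5] cover many relays, each sending one packet. Tsimbalo and Sandell [1] considered the *Recode-and-Forward* (RF) scheme, with coding at the source and any number of relays sending multiple packets. Packet loss imposes a zero pattern on the recoding matrix. By replacing the zeros with random entries, they obtained an upper bound that is a rational function of $q$ and is exact for one relay. They left the exact problem aside because the pattern is already complicated for three relays.

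Matrices with a fixed zero pattern have also been studied in combinatorics. The number of such matrices of a given rank is a polynomial in $q$ for Young diagrams [6] and skew shapes [7], and Question 1.2 of [7] asks which other families have this property. Stembridge [8] showed that it fails for a $7\times7$ pattern derived from the Fano plane. Belkale and Brosnan [9] showed that representation counts of matroids of unbounded size generate the point counts of all varieties. These results do not settle the network problem. A fixed number of relays produces matrices of unbounded size, and averaging over erasures could cancel the contribution of exceptional patterns.

This work makes the following contributions. We call a channel *non-degenerate* if all erasure probabilities into and out of the relays lie in $(0,1)$ and the direct link, if present, is lossy.

- We prove that the decoding probability is a polynomial in $1/q$ for at most five relays. The main step shows that the number of quintuples of subspaces with prescribed dimensions of all sums is a polynomial in $q$. Quadruples of subspaces are classified [10], whereas classifying quintuples is a wild problem. We avoid it by using Hubery's Hall polynomials [11]. The linear inequalities satisfied by these dimensions were found in [12], but to our knowledge the counting result is new.
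- For seven or more relays on any non-degenerate channel, we show that the Fano obstruction survives averaging, and we compute it exactly for seven source packets sent without redundancy. This gives a lower bound on the error of every rational formula, including any rational refinement of the bound in [1].
- We prove universality in the sense of [9], in large characteristic, with a *fixed* number of relays on any fixed non-degenerate channel. The relays may be identical.

Section II gives the model and background. Section III treats an arbitrary number of relays and then the three regimes above. Section IV evaluates two examples, and Section V concludes.

## II. System Model and Problem Formulation

We use the RF network of [1], with relays indexed by $[L]=\{1,\dots,L\}$. The source encodes $K$ packets into $N_{\rm S}\ge K$ packets using a uniformly random $N_{\rm S}\times K$ matrix $\mathbf C$ over $\mathbb F_q$, and broadcasts them. Each relay then sends $N_{\rm R}\ge1$ uniformly random combinations of the packets it received. Erasures are independent. Their probabilities are $\epsilon_{\rm SD}$ on the direct link, $a_j$ from the source to relay $j$, and $b_j$ from relay $j$ to the destination. Thus the channel is non-degenerate if $0<a_j,b_j<1$ for all $j$ and $\epsilon_{\rm SD}>0$.

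The destination collects the matrix $\mathbf{TC}$, where $\mathbf T$ is independent of $\mathbf C$. A packet received directly contributes a unit row to $\mathbf T$. A packet received from a relay contributes a uniformly random row supported on the packets which that relay received. The decoding probability is
$$P(q)=\Pr[\operatorname{rank}(\mathbf{TC})=K].$$
With all other parameters fixed, we call $P$ *field-independent* if one polynomial in $1/q$ gives its value at every prime power $q$.

### A. Theoretical Background

As in [1], let
$$\mathcal B(m,N,\epsilon)=\binom Nm(1-\epsilon)^m\epsilon^{N-m},\qquad \mathbb P(m,d)=\prod_{i=0}^{d-1}(1-q^{i-m}).$$
The Gaussian binomial coefficient ${k\brack d}$ counts the $d$-dimensional subspaces of $\mathbb F_q^k$. Möbius inversion over the subspaces of a space $U$ gives
$$\sum_{W\subseteq U}(-1)^{\dim W}q^{\binom{\dim W}2}=\mathbf 1[U=0].\tag{1}$$
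We will also use the elementary fact that a rational function over $\mathbb Q$ taking integer values at infinitely many integers is a polynomial.

The *rank function* of subspaces $V_1,\dots,V_L$ is $\rho(J)=\dim\sum_{j\in J}V_j$, for $J\subseteq[L]$. It is a *polymatroid*: it is integer-valued, monotone and submodular, and $\rho(\emptyset)=0$. Let $A_\rho(q)$ be the number of $L$-tuples of subspaces of $\mathbb F_q^{\rho([L])}$ with rank function $\rho$.

A *representation* $E$ of the four-subspace quiver consists of spaces $E_0,\dots,E_4$ and linear maps $E_i\to E_0$, $i=1,\dots,4$. This quiver is affine, and we need the following standard facts [11, Sec. 1], [13].

- Each indecomposable representation is preprojective, preinjective or regular. Those of the first two kinds are determined by their dimension vectors and lie on no cycle of non-zero non-isomorphisms between indecomposables.
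- The regular representations form a serial abelian category, which splits into *tubes*. Three tubes are non-homogeneous, and their indecomposables are specified by regular top and regular length. The other tubes are indexed by the remaining closed points of the projective line.

The *decomposition symbol* of $E$ records its summands outside the homogeneous tubes. For each homogeneous tube that occurs, it records the degree of the point and the lengths of the summands, but not the point itself. Symbols do not refer to the field, and finitely many have a given dimension vector.

**Lemma II.1 (Hubery [11]).** *For symbols $\alpha,\beta,\gamma$ there are polynomials $n_\gamma,g_\gamma,h^\gamma_{\alpha\beta}\in\mathbb Q[q]$ with the following properties over every $\mathbb F_q$. There are $n_\gamma(q)$ isomorphism classes with symbol $\gamma$. Each such representation has $g_\gamma(q)$ automorphisms, and has exactly $h^\gamma_{\alpha\beta}(q)$ subrepresentations of symbol $\beta$ whose quotient has symbol $\alpha$.*

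The polynomial $g_\gamma$ is a product of factors $q$ and $q^i-1$, so it vanishes at no prime power.

## III. Theoretical Analysis of Decoding Probability

We first express $P$ through the counts $A_\rho$. Let
$$w_J=\prod_{j\in J}(1-a_j)\prod_{j\notin J}a_j$$
be the probability that a packet reaches exactly the relays in $J$. Define
$$\lambda_{k,\rho}=(1-\epsilon_{\rm SD})q^{-k}+\epsilon_{\rm SD}\sum_{J\subseteq[L]}w_Jq^{-\rho(J)},$$
$$c_j(k,d)=\sum_{m=0}^{N_{\rm R}}\mathcal B(m,N_{\rm R},b_j)\,q^{-m(k-d)}\,\mathbb P(m,d).$$

**Proposition III.1.** *For any number of relays,*
$$P=\sum_{k=0}^K(-1)^kq^{\binom k2}{K\brack k}\mu_k,\tag{2}$$
$$\mu_k=\sum_\rho{k\brack\rho([L])}A_\rho(q)\,\lambda_{k,\rho}^{N_{\rm S}}\prod_{j=1}^Lc_j\big(k,\rho(\{j\})\big),\tag{3}$$
*where $\rho$ ranges over the polymatroids on $[L]$ with $\rho([L])\le k$.*

*Proof.* Apply (1) to $U=\ker(\mathbf{TC})$ and take expectations. This gives (2) with $\mu_k=\Pr[\mathbf{TC}'=0]$, where $\mathbf C'$ is a uniform $N_{\rm S}\times k$ matrix.

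Let $W_j\subseteq\mathbb F_q^k$ be spanned by the rows of $\mathbf C'$ received by relay $j$. If $m$ packets of this relay are delivered, they are all zero with probability $q^{-m\dim W_j}$. This is also the probability that $m$ fresh uniform vectors of $\mathbb F_q^k$ are orthogonal to $W_j$. Let $V_j$ be the span of these fresh vectors. After averaging over $m$, it equals a given $d$-dimensional subspace with probability $c_j(k,d)$.

Hence $\mu_k$ is the probability that $V_j\perp W_j$ for all $j$ and that all directly received rows are zero. Condition on $V_1,\dots,V_L$, with rank function $\rho$. A directly received row meets the requirement with probability $q^{-k}$. Any other row, if received by exactly the relays in $J$, meets it with probability $q^{-\rho(J)}$. The rows are independent, which gives (3). ∎

Every factor in (2) and (3), except possibly $A_\rho$, is a polynomial in $q$ and $1/q$.

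### A. At Most Five Relays

**Lemma III.1.** *For every polymatroid $\rho$ on at most five elements, $A_\rho(q)$ is given by one polynomial at all prime powers $q$.*

The idea is that a rank function on five elements is determined by two rank functions on four elements: that of $V_1,\dots,V_4$, and that of their images modulo $V_5$. Hall polynomials count exactly such pairs, consisting of a representation and a quotient of it.

*Proof.* By adding zero subspaces, we may assume $L=5$.

*Step 1: the symbol determines the rank function.* For a representation $E$ and $J\subseteq[4]$, let $\rho_E(J)$ be the dimension of the sum of the images of $E_i$, $i\in J$. Let $S_J$ be the indecomposable with $\mathbb F_q$ at vertex $0$ and at each $i\in[4]\setminus J$, joined by identity maps, and with zero at each $i\in J$. A morphism $E\to S_J$ is a functional on $E_0$ vanishing on the images of $E_i$, $i\in J$. Therefore
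$$\rho_E(J)=\dim E_0-\dim\operatorname{Hom}(E,S_J).$$
We claim that this number depends only on the symbol of $E$, and not on the field. By additivity, assume that $E$ is indecomposable.

Suppose first that $E$ and $S_J$ are not both regular. Then one of $\operatorname{Hom}(E,S_J)$ and $\operatorname{Ext}^1(E,S_J)$ vanishes. Otherwise the Auslander–Reiten formula would give non-zero maps $E\to S_J\to\tau E$, and the almost split sequence ending in $E$ would close a cycle through both representations. Thus $\dim\operatorname{Hom}(E,S_J)$ is the positive part of the Euler form $\dim\operatorname{Hom}-\dim\operatorname{Ext}^1$, which depends only on the dimension vectors.

Now suppose that both are regular, which forces $|J|=2$. Every proper subrepresentation of $S_J$ is then projective, so $S_J$ is a simple regular object. Its dimension vector is not a multiple of $(2;1,1,1,1)$, so its tube is non-homogeneous. By seriality, $\dim\operatorname{Hom}(E,S_J)$ is $1$ if the regular top of $E$ is $S_J$, and $0$ otherwise. The symbol records this, which proves the claim.

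We may therefore write $\rho_\gamma$ for the rank function of a symbol $\gamma$.

*Step 2: the fifth subspace is a subrepresentation.* Put $k=\rho([5])$ and $d_j=\rho(\{j\})$. The inclusions of $V_1,\dots,V_4$ in $\mathbb F_q^k$ form a representation $E$ of dimension $(k;d_1,\dots,d_4)$. Choosing $V_5$ amounts to choosing a subrepresentation $F=(V_5;0,0,0,0)$. All representations of dimension $(d_5;0,0,0,0)$ have the same symbol $\beta$. The quintuple has rank function $\rho$ if and only if
$$\rho_E(J)=\rho(J),\qquad\rho_{E/F}(J)=\rho(J\cup\{5\})-d_5\qquad\text{for all }J\subseteq[4].\tag{4}$$

By Step 1, the two conditions in (4) select finite sets of symbols $\mathcal E$ and $\mathcal Q$, of dimensions $(k;d_1,\dots,d_4)$ and $(k-d_5;d_1,\dots,d_4)$ respectively. Neither set depends on the field.

A representation $E$ with symbol in $\mathcal E$ has injective maps, since $\rho_E(\{i\})=d_i$. By the orbit–stabiliser theorem, its isomorphism class is realised by $|\mathrm{GL}_k(q)|/|\operatorname{Aut}E|$ quadruples of subspaces. Lemma II.1 now gives
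$$A_\rho(q)=|\mathrm{GL}_k(q)|\sum_{\gamma\in\mathcal E}\sum_{\alpha\in\mathcal Q}\frac{n_\gamma(q)\,h^\gamma_{\alpha\beta}(q)}{g_\gamma(q)}.\tag{5}$$
This rational function is an integer at every prime power, so it is a polynomial. ∎

**Proposition III.2.** *Let $L\le5$. For all $K$, $N_{\rm S}$ and $N_{\rm R}$, one polynomial in $1/q$ and the erasure probabilities, with rational coefficients, gives the decoding probability over every finite field.*

*Proof.* By (2), (3) and Lemma III.1, $P$ is a polynomial in $q$, $1/q$ and the erasure probabilities. It remains bounded as $q\to\infty$ on every channel, so no positive power of $q$ occurs. ∎

Lemma III.1 also supplies a family of patterns for Question 1.2 of [7].

**Corollary III.1.** *If a zero pattern of any size has at most five distinct rows, then the number of matrices of each rank that vanish at the prescribed positions is a polynomial in $q$.*

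*Proof.* Let $\mathbf G$ be uniform among the matrices respecting the pattern, and let $J_t$ be the set of row types allowed in column $t$. Let $\mathbf X$ be a uniform matrix with $k$ rows, and let $V_j$ be spanned by the columns of $\mathbf X$ that correspond to rows of type $j$. Given $\mathbf X$, the columns of $\mathbf{XG}$ are independent, and column $t$ is uniform on $\sum_{j\in J_t}V_j$. Hence
$$\mathbb E\,q^{-k\operatorname{rank}\mathbf G}=\Pr[\mathbf{XG}=0]=\mathbb E\prod_tq^{-\rho(J_t)}.$$
This is rational in $q$ by Lemma III.1. Taking $k=0,1,2,\dots$ gives a Vandermonde system for the rank distribution. The counts are thus rational and integer-valued, hence polynomial. ∎

### B. Seven or More Relays

For a subspace $W\subseteq\mathbb F_q^n$ and $I\subseteq[n]$, let $r_W(I)$ be the dimension of the projection of $W$ onto the coordinates in $I$. There are $30$ Fano planes on $[7]$, each regarded as a set $\Phi$ of seven triples. For $B\subseteq\Phi$, put
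$$r_{B,3}(I)=\min(|I|,3)-\mathbf 1[I\in B],$$
$$r_{B,4}(I)=\min(|I|,4)-\mathbf 1\big[[7]\setminus I\in B\big].$$
The next lemma is a form of Glynn's count of small plane configurations [14].

**Lemma III.2.** *For $n\le6$, the number of $W\subseteq\mathbb F_q^n$ with a given $r_W$ is a polynomial in $q$. For $n=7$ there are polynomials $p_r$ such that, for every function $f$,*
$$\sum_Wf(r_W)=\sum_rp_r(q)f(r)+\mathbf 1[q\text{ even}]\,(q-1)^6\sum_\Phi\sum_{B\subseteq\Phi}(-1)^{7-|B|}\big(f(r_{B,3})+f(r_{B,4})\big).$$

*Proof.* See Appendix A. ∎

Let $\varphi_j(r)=\big(b_j+(1-b_j)q^{-r}\big)^{N_{\rm R}}$. For $d\in\{3,4\}$, define
$$u_{jd}=\sum_{i=0}^7\mathcal B(i,7,a_j)\,\varphi_j(\min(i,d)),$$
$$v_{jd}=(1-a_j)^da_j^{7-d}\big(\varphi_j(d-1)-\varphi_j(d)\big),$$
$$\Gamma_d=\sum_{J\subseteq[L]}\operatorname{sur}(|J|)\prod_{j\in J}v_{jd}\prod_{j\notin J}u_{jd}.$$
Here $\operatorname{sur}(m)$ is the number of surjections from an $m$-set onto a $7$-set. In particular, $\Gamma_d=0$ when $L\le6$.

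**Proposition III.3.** *Let $K=N_{\rm S}=7$, with $L$ and $N_{\rm R}$ arbitrary. There is a polynomial $P_{\rm odd}$ in $1/q$ such that*
$$P(q)=P_{\rm odd}(q)-\mathbf 1[q\text{ even}]\,\Delta(q),$$
$$\Delta(q)=30\,\epsilon_{\rm SD}^7\,\mathbb P(7,7)\,(q-1)^6\big(q^3\Gamma_3-q^6\Gamma_4\big).\tag{6}$$
*If $L\ge7$ and the channel is non-degenerate, then $q^5\Delta(q)$ tends to a constant $\kappa>0$, and every real rational function $R$ satisfies*
$$\limsup_{q\to\infty}q^5\,|P(q)-R(q)|\ge\kappa/2.\tag{7}$$
*Equality in (7) is attained by some $R$.*

*Proof.* Since $\mathbf C$ is square, decoding succeeds exactly when $\mathbf C$ is invertible and $\ker\mathbf T=0$. By (1),
$$P=\mathbb P(7,7)\sum_{W\subseteq\mathbb F_q^7}(-1)^{\dim W}q^{\binom{\dim W}2}\Pr[\mathbf TW=0].\tag{8}$$
A uniform row supported on $I$ annihilates $W$ with probability $q^{-r_W(I)}$. A unit row annihilates $W$ exactly when the corresponding coordinate vanishes on $W$. Hence
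$$\Pr[\mathbf TW=0]=\epsilon_{\rm SD}^{\sum_ir_W(\{i\})}\prod_{j=1}^L\sum_{I\subseteq[7]}(1-a_j)^{|I|}a_j^{7-|I|}\varphi_j(r_W(I)).\tag{9}$$

For $r_W=r_{B,d}$, expression (9) equals $\epsilon_{\rm SD}^7\prod_j(u_{jd}+|B|v_{jd})$. Expand this product and use
$$\sum_{s=0}^7(-1)^{7-s}\binom7ss^m=\operatorname{sur}(m).$$
The alternating sum over $B\subseteq\Phi$ then becomes $\epsilon_{\rm SD}^7\Gamma_d$, for each of the $30$ planes. Applying Lemma III.2 to (8) proves (6). The term $P_{\rm odd}$ is a Laurent polynomial that is bounded on odd prime powers, so it is a polynomial in $1/q$.

On a non-degenerate channel, as $q\to\infty$,
$$u_{jd}\to a_j^7+(1-a_j^7)b_j^{N_{\rm R}}>0,$$
$$q^2v_{j3}\to N_{\rm R}b_j^{N_{\rm R}-1}(1-b_j)(1-a_j)^3a_j^4>0,$$
and $v_{j4}=O(q^{-3})$. For $L\ge7$, the sets with $|J|=7$ dominate. Thus $q^{14}\Gamma_3$ has a positive limit and $\Gamma_4=O(q^{-21})$, which gives $q^5\Delta\to\kappa>0$.

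Finally, the rational function $q^5(R-P_{\rm odd})$ has a limit $\ell\in[-\infty,\infty]$. So $q^5(R-P)$ tends to $\ell$ along odd prime powers and to $\ell+\kappa$ along powers of two. This proves (7), with equality for $R=P_{\rm odd}-\Delta/2$. ∎

If $R$ is an upper bound valid for all $q$, as in [1], then $\ell\ge0$. Under the hypotheses of (7), such a bound exceeds the true value by at least $(\kappa-o(1))q^{-5}$ over the fields $\mathbb F_{2^m}$.

The number of source transmissions in this example cannot be reduced. For single-packet relays, seven is also the exact threshold in $L$.

**Corollary III.2.** *The decoding probability is field-independent if $N_{\rm S}\le6$, for any $L$. It is also field-independent if $L=6$ and either $N_{\rm S}=7$ or $N_{\rm R}=1$.*

*Proof.* Write $\mu_k=\sum_W\Pr[\mathbf C'\text{ has column space }W]\,\Pr[\mathbf TW=0]$. The first factor is a Laurent polynomial depending only on $\dim W$. The second is given by (9), with $N_{\rm S}$ in place of $7$. By Lemma III.2, there is no parity term for $N_{\rm S}\le6$. For $N_{\rm S}=7$, the parity term is a combination of $\Gamma_3$ and $\Gamma_4$, which vanish when $L=6$.

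If $L=6$ and $N_{\rm R}=1$, only subspaces of dimension at most one contribute to (3). Taking their generators as the columns of a matrix gives
$$A_\rho(q)=\frac{|\mathrm{GL}_{\rho([6])}(q)|}{(q-1)^{\sum_j\rho(\{j\})}}\;\#\{W\subseteq\mathbb F_q^6:r_W=\rho\},$$
which is a polynomial by Lemma III.2. In each case we conclude as in Proposition III.2. ∎

### C. A Large Fixed Number of Relays

Proposition III.1 can be inverted without varying the channel. Fix a non-degenerate channel with $L$ relays. We say that a function of $q$ is *generated by the network* if, for all sufficiently large $q$, it equals
$$R_0(q)+\sum_{i=1}^sR_i(q)P_i(q),$$
where the $R_i$ are real rational functions and the $P_i$ are decoding probabilities for finitely many triples $(K,N_{\rm S},N_{\rm R})$.

**Lemma III.3.** *On a non-degenerate channel with $L$ relays, $A_\rho$ is generated by the network for every polymatroid $\rho$ on $[L]$.*

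*Proof.* See Appendix B. ∎

Consequently, all decoding probabilities of such a channel are polynomials in $1/q$ for large $q$ if and only if all $A_\rho$ on $L$ elements are polynomials for large $q$. In particular, restricting to identical relays does not change the answer.

**Proposition III.4.** *There is an absolute constant $L_0$ with the following property. Fix a non-degenerate channel with $L\ge L_0$ relays. For every finite system of polynomial equations over $\mathbb Z$, some function generated by the network equals the number of solutions in $\mathbb F_q$ whenever the characteristic is sufficiently large (depending on the system).*

*Proof.* See Appendix C. ∎

It follows that, for $L\ge L_0$, even one rational formula for each residue class of $q$ does not always suffice. If it did, the number of roots of $x^3=2$ would be a rational function on the large primes $p\equiv1\pmod{3m}$, for some $m$. But $x^3-2$ is irreducible over every cyclotomic field. By Chebotarev's theorem, both $0$ and $3$ roots therefore occur infinitely often among these primes.

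## IV. Numerical Results

Both examples below are exact evaluations of the formulas above.

**Example IV.1.** For $L=2$, the factor ${k\brack\rho([2])}A_\rho$ in (3) counts pairs of subspaces of $\mathbb F_q^k$ with given dimensions $d_1,d_2$ and intersection dimension $i$. It equals
$${k\brack d_1}{d_1\brack i}{k-d_1\brack d_2-i}q^{(d_1-i)(d_2-i)},$$
so $P$ is an explicit sum over $k,d_1,d_2,i$.

Take $K=N_{\rm S}=N_{\rm R}=1$, no direct link, and $a_j=b_j=1/2$. With $z=1-1/q$, we obtain $P=z^2/2-z^3/16$, whereas the bound of [1] is $3z^2/4-3z^3/16$. At $q=2$ these values are $15/128$ and $21/128$.

**Example IV.2.** Take seven identical relays with $a_j=1/2$, $b_j=b$ and $N_{\rm R}=1$, no direct link, and $K=N_{\rm S}=7$. Then (6) becomes
$$\Delta(q)=\frac{151200}{2^{49}}(1-b)^7\,\mathbb P(7,7)\,(q-1)^{13}\big(q^{-18}-q^{-22}\big).$$
This is positive for every $q\ge2$ when $b<1$. The leading constant is about $2.7\cdot10^{-10}$. The discrepancy rules out an exact rational formula, but it is far below the resolution of the simulations in [1].

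## V. Conclusions and Future Work

We have studied how far the exact single-relay formula of [1] can be extended. Field-independent formulas exist for all parameters with up to five relays. On non-degenerate channels they can fail from seven relays on, and a fixed number of relays already generates the solution counts of all integer polynomial systems in large characteristic.

We have not settled six relays beyond the cases in Corollary III.2. By Lemma III.3, the question for large $q$ is exactly whether Lemma III.1 extends to six subspaces. We have also not bounded the cost of evaluating (5), or tried to minimise $L_0$.

## Appendix A: Proof of Lemma III.2

We follow the point-elimination method of [14]. A *linear space* $M$ on $n$ points is a family of lines, each with at least three points, any two of which share at most one point. Write $M\le M'$ if every collinear triple of $M$ is collinear in $M'$. Let $s(M)$ count the $n$-tuples of distinct points of the projective plane over $\mathbb F_q$ whose collinear triples are exactly those of $M$. Put $t(M)=\sum_{M'\ge M}s(M')$.

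Suppose that some point lies on at most two lines of $M$, and place it last. It must be an unoccupied point of the plane, of one line, or of the intersection of two distinct lines. The number of choices is a polynomial determined by the linear space formed by the other points. Hence $t(M)$ is a polynomial combination of values of $s$ on $n-1$ points.

Such a point always exists for $n\le6$. By induction and Möbius inversion, all $s(M)$ with $n\le6$ are polynomials.

For $n=7$, such a point exists unless $M$ is a Fano plane $\Phi$. The only linear space strictly above $\Phi$ is the single line, whose count is a polynomial. The three diagonal points of a quadrangle are collinear exactly in characteristic two, so $s(\Phi)=\mathbf 1[q\text{ even}]\,|\mathrm{PGL}_3(q)|$. The linear spaces below $\Phi$ form the Boolean lattice of subsets of $\Phi$. Möbius inversion therefore gives
$$s(M)=\text{polynomial}+\mathbf 1[q\text{ even}]\,|\mathrm{PGL}_3(q)|\sum_{\Phi\supseteq M}(-1)^{7-|M|}.$$

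Now count the subspaces $W$ of dimension $d\le3$ through their $d\times n$ generator matrices. The function $r_W$ specifies the zero columns, the classes of proportional columns, and the collinearities among the resulting distinct points. For $d\le2$ the number of placements of these points is a falling factorial, and for $d=3$ it is some $s(M)$. Multiply by $q-1$ for each non-zero column and divide by $|\mathrm{GL}_d(q)|$.

A parity term arises only from seven distinct points with $d=3$, and its coefficient is
$$(q-1)^7\,|\mathrm{PGL}_3(q)|/|\mathrm{GL}_3(q)|=(q-1)^6.$$
The remaining part of each count is rational and takes integer values at odd prime powers, so it is a polynomial.

For $d\ge4$, pass to the orthogonal complement and use
$$r_{W^\perp}(I)=|I|-\dim W+r_W([n]\setminus I).$$
This exchanges $r_{B,3}$ and $r_{B,4}$. ∎

## Appendix B: Proof of Lemma III.3

Choose an integer $\Lambda>\sum_j\rho(\{j\})$, and give each subspace a private part of recognisable size:
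$$\rho^+(J)=\rho(J)+\Lambda\sum_{j\in J}2^{j-1}.$$

*Step 1: $A_{\rho^+}$ is $A_\rho$ times a non-zero rational function.* In a tuple with rank function $\rho$, the subspace $V_j^\circ=V_j\cap\sum_{i\ne j}V_i$ has codimension $p_j=\rho([L])-\rho([L]\setminus\{j\})$ in $V_j$. For any complements $Q_j$ of $V_j^\circ$ in $V_j$, the ambient space is
$$\Big(\sum_jV_j^\circ\Big)\oplus Q_1\oplus\dots\oplus Q_L.$$
Indeed, in any relation $\sum_jx_j=0$ with $x_j\in V_j$, each $x_j$ lies in $V_j^\circ$. Thus the $V_j^\circ$ have rank function $\rho^\circ(J)=\rho(J)-\sum_{j\in J}p_j$.

Conversely, a tuple with rank function $\rho^\circ$, together with such a direct sum, yields a tuple $V_j=V_j^\circ\oplus Q_j$ with rank function $\rho$. The same $V_j^\circ$ are recovered from it, because $\rho^\circ([L]\setminus\{j\})=\rho^\circ([L])$. Counting tuples together with their complements gives
$$A_\rho\prod_jq^{p_j\rho^\circ(\{j\})}=A_{\rho^\circ}\,\frac{|\mathrm{GL}_{\rho([L])}(q)|}{|\mathrm{GL}_{\rho^\circ([L])}(q)|\prod_j|\mathrm{GL}_{p_j}(q)|}.$$
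Since $(\rho^+)^\circ=\rho^\circ$, the claim follows.

*Step 2: the set of values of $\rho^+$ determines it up to relabelling.* Let $J_t$ be the set with $\sum_{j\in J_t}2^{j-1}=t$, and put $y_t=\rho^+(J_t)$. Then $t\Lambda\le y_t<(t+1)\Lambda$. A polymatroid $\sigma$ on $[L]$ with the same set of values takes each $y_t$ exactly once.

Suppose that $i$ elements have been labelled so that $\sigma(J_t)=y_t$ for all $t<2^i$. The set with value $y_{2^i}$ contains an unlabelled element, and by monotonicity it is that singleton. Label the element $i+1$.

Now take $2^i<t<2^{i+1}$ in increasing order. Subadditivity gives $\sigma(J_t)<(t+1)\Lambda$, and all values below $y_t$ have already been used. Hence $\sigma(J_t)=y_t$, which completes the induction.

*Step 3: isolating $A_{\rho^+}$.* Put $k=N_{\rm R}=\rho^+([L])$. The system (2) is triangular and $\mu_0=1$, so $\mu_k$ is generated by the network for every $N_{\rm S}\ge k$.

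Group the terms of (3) according to the non-zero rational function $\lambda_{k,\sigma}$. Consecutive values of $N_{\rm S}$ give an invertible Vandermonde system over $\mathbb R(q)$. The total coefficient of each group is therefore generated by the network.

All the weights $\epsilon_{\rm SD}w_J$ are positive, so $\lambda_{k,\sigma}$ determines the set of values of $\sigma$. By Step 2, the group containing $\rho^+$ consists of relabellings of $\rho^+$. Its coefficient is $A_{\rho^+}$ times a sum of products of the $c_j(k,d)$, and these are positive because $d\le N_{\rm R}$ and $b_j<1$. Dividing by this sum and applying Step 1 completes the proof. ∎

## Appendix C: Proof of Proposition III.4

We encode the given system in the *sizes and ranks* of one fixed system of matrix equations, and then translate that system into subspaces.

*Step 1: encoding by integers.* Move negative terms across each equation and name all intermediate sums and products. The solutions then correspond bijectively to the vectors $(x_0,\dots,x_{n-1})$, $n\ge2$, satisfying
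$$x_0=0,\qquad x_1=1,\qquad x_{f_1(t)}x_{f_2(t)}+x_{f_3(t)}=x_{f_4(t)}\quad(t\ge0).\tag{10}$$
Here $f_i(t)\in\{0,\dots,n-1\}$, and $f_i(t)=0$ for large $t$. Put $M_i=\sum_tf_i(t)n^t$ and choose $N>\max(n,M_1+1,\dots,M_4+1)$. Then $f_i(t)=0$ for $t\ge N$. Assume that the characteristic exceeds $n^N$.

*Step 2: a fixed matrix system.* All unknowns below are $N\times N$ matrices.

(a) Impose $SD-DS=S$ and $\operatorname{rank}S=N-1$. Then $\operatorname{tr}S^i=0$ for all $i\ge1$, so by Newton's identities $S$ is nilpotent, with a single Jordan block. The matrix $D$ preserves each $\ker S^i$ and acts on the successive quotients by distinct scalars $c,c+1,\dots,c+N-1$. There is thus a basis $e_0,\dots,e_{N-1}$, unique up to a common scalar, with
$$De_t=(c+t)e_t,\qquad Se_t=e_{t-1},\qquad Se_0=0.$$
In this basis, being *diagonal* means commuting with $D$, and being *scalar* means commuting with both $D$ and $S$. Both properties are therefore expressed by equations.

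(b) For each of the eight entries $r$ of the list $(1,2,N-1,n,M_1+1,\dots,M_4+1)$, take a diagonal $E_r$ and a scalar $\nu_r$ with
$$E_r^2=E_r,\quad\operatorname{rank}E_r=r,\quad SE_r=E_rSE_r,\quad(E_rS-SE_r)(D-\nu_r)=0.$$
The image of $E_r$ is $S$-invariant, so $E_r$ projects onto the span of $e_0,\dots,e_{r-1}$. Then $E_rS-SE_r=e_{r-1}e_r^T$, which forces $\nu_r=c+r$. Impose also $DE_1=0$. This gives $c=0$ and $\nu_r=r$.

(c) Impose $(I-S)U=I-E_{N-1}$. The last column of $U$ then consists of ones, and its other columns vanish.

(d) For $i=1,\dots,4$, take a diagonal $Y_i$ and a matrix $\Pi_i$ with
$$Y_i\Pi_i=\Pi_iD,\qquad\Pi_i=\Pi_iE_n,\qquad\Pi_iU=U.$$
Each row of $\Pi_i$ sums to one. It follows that each diagonal entry $y_t$ of $Y_i$ lies in $\{0,\dots,n-1\}$, and that row $t$ of $\Pi_i$ is the unit row at position $y_t$. Next take $H_i$ with
$$(I-\nu_nS)H_i=Y_iU,\qquad E_1(H_i+U)=\nu_{M_i+1}E_1U.$$
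The first equation determines $H_i$, whose top right entry is $\sum_ty_tn^t$. The second says that this entry equals $M_i$ in $\mathbb F_q$. Both are integers in $[0,n^N)$, so they are equal as integers. Hence $y_t=f_i(t)$.

(e) Take diagonal matrices $X,X_1,\dots,X_4$ with
$$X=XE_n,\quad(X-D)E_2=0,\quad X_i\Pi_i=\Pi_iX,\quad X_1X_2+X_3=X_4.$$
If $X$ has diagonal entries $x_t$, then $X_i$ has diagonal entries $x_{f_i(t)}$. These equations therefore say exactly that $x_t=0$ for $t\ge n$ and that (10) holds.

Let $\xi(q)$ be the number of solutions of the original system. A solution of (a)–(e) consists of a basis up to a scalar and a solution of (10), so there are $\xi(q)|\mathrm{GL}_N(q)|/(q-1)$ of them. Only $N$ and the prescribed ranks depend on the original system. After naming intermediate results, we have a fixed list of equations of the forms $Z=Z'+Z''$ and $Z=Z'Z''$, with constants $0$ and $I$.

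*Step 3: subspaces.* We use the matrix form of the von Staudt construction; see [15]. All subspaces below have dimension $N$ in $\mathbb F_q^{3N}$. Three of them are called *collinear* if their sum has dimension $2N$.

Take $F_1,\dots,F_4$ such that any three are independent. The group $\mathrm{GL}_{3N}(q)$ acts transitively on such frames, with stabiliser $\mathrm{GL}_N(q)$. We may thus take $F_1,F_2,F_3$ to be the coordinate blocks and $F_4$ to be the column space of $(I;I;I)$. Requiring $F_5\subseteq(F_2+F_3)\cap(F_1+F_4)$ makes $F_5$ the column space of $(0;I;I)$.

Each complement of $F_2+F_3$ is the column space $\langle Z,Z'\rangle$ of a unique block column $(I;Z;Z')$. Column elimination gives the following facts.

- The subspaces $\langle Z_1,Z_1'\rangle$ and $\langle Z_2,Z_2'\rangle$ are collinear with $F_3$ exactly when $Z_1=Z_2$, and with $F_2$ exactly when $Z_1'=Z_2'$.
- The subspaces $F_5$, $\langle0,Z''\rangle$ and $\langle Z',Z\rangle$ are collinear exactly when $Z=Z'+Z''$.
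- The subspaces $F_1$, $\langle I,Z'\rangle$ and $\langle Z'',Z\rangle$ are collinear exactly when $Z=Z'Z''$.
- We have $\dim(F_1+\langle Z,Z\rangle)=N+\operatorname{rank}Z$.

Represent each unknown $Z$ by $\langle Z,Z\rangle$, that is, by a complement of $F_2+F_3$ contained in $F_1+F_4$. The constants $0$ and $I$ are represented by $F_1$ and $F_4$. By the first fact, any $\langle Z,Z'\rangle$ is then uniquely specified by collinearities. Each equation needs two such auxiliary subspaces, so the total number of subspaces is an absolute constant $L_0$.

Every requirement prescribes the dimension of a sum of subspaces. Let $\mathcal R$ be the finite set of polymatroids on $[L_0]$, of total rank $3N$, that satisfy these requirements. It does not depend on $q$. Multiplying the count from Step 2 by the number of frames gives
$$\sum_{\rho\in\mathcal R}A_\rho(q)=\frac{|\mathrm{GL}_{3N}(q)|}{q-1}\,\xi(q).$$
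For $L>L_0$, add zero subspaces. Lemma III.3 now proves the proposition. ∎
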